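# Globally Near-Optimal Learning of Gaussian Graphical Models with Latent FVSs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian graphical model (GGM) with a feedback vertex set (FVS) of size $k$ becomes cycle-free once $k$ nodes are removed. When these nodes are observed and $k$ is bounded, Liu and Willsky computed the maximum likelihood estimate in polynomial time. When they are latent, the same authors proved only that an EM-type iteration never increases the objective. We give global guarantees for the latent case, with the tree unknown, for every positive definite empirical covariance matrix. Let $\mathrm{OPT}$ be the infimum of the K-L divergence over models with $n$ observed nodes and $k$ latent feedback nodes. We treat two cases. 1) If observed nodes may join the FVS, an iteration of eigenvector and Chow-Liu steps brings the divergence down to $(1+\varepsilon)\mathrm{OPT}$ at a geometric rate, from any starting model. Each round adds $O(k^3/\varepsilon^2)$ feedback nodes. 2) If only $k$ latent nodes are allowed, we reach divergence $(1+\varepsilon)\mathrm{OPT}+\min\{k/2,\sqrt{2k\,\mathrm{OPT}}\}+\varepsilon$. Both algorithms take polynomial time for fixed $k$ and $\varepsilon$, and both learn every model of the family from a number of samples nearly linear in $n$. No incoherence, degree or condition-number assumption is made.

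## 1 Introduction

Tree-structured GGMs are easy to learn [2], but they cannot describe influences that act on many variables at once. A few feedback nodes, each allowed to interact with every other node, supply such influences. With $k$ of them, exact inference still costs only $O(k^2n)$ [3].

Liu and Willsky [1] studied maximum likelihood (ML) learning of these models. For an observed FVS, their Proposition 1 and an enumeration of the FVS give the global optimum in time $O(kn^{k+2})$. For a latent FVS, they proposed the latent Chow-Liu algorithm, and their Proposition 2 shows that it is monotone. Monotonicity does not bound the distance to the optimum. For example, if the latent nodes start out disconnected from the observed ones, that algorithm stays at the Chow-Liu tree forever.

The latent problem is harder because the tree and a low-rank matrix must be chosen together. The tree ranges over $n^{n-2}$ possibilities and the low-rank matrix has about $kn$ parameters. The two are also not identifiable: a star is both a tree and a rank-two perturbation of a diagonal matrix.

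In this paper we replace monotonicity by a comparison with the global optimum. The starting point is a structural result (Proposition 1). If two tree models both explain the data with the help of $k$ latent nodes, then they nearly agree *in every direction* after conditioning on a set of nodes whose size does not depend on $n$. The current tree, however poor, therefore reveals the latent directions of the optimal one, up to a set of nodes small enough to enumerate.

This leads to two algorithms. The first keeps the conditioned nodes in the FVS and converges geometrically (Proposition 2). The second uses them only to define a search space, and returns a model with $k$ latent feedback nodes (Proposition 3). Proposition 4 gives sample bounds for both. The guarantees are approximate and the exponents in the running times are large. Our aim is to establish polynomial-time solvability, and we report no experiments.

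**Related Work.** The closest work is [1], and we know of no earlier global guarantee for its latent problem. Convex sparse-plus-low-rank estimators [4, 5] allow more general graphs, but their analyses require incoherence-type conditions. Optimal sample bounds for Gaussian trees without latent nodes appear in [6]. The EM algorithm for latent trees, a different family, is analyzed in [7]. For a diagonal matrix in place of the unknown tree, [8] gives local optimization methods for the likelihood, and [9] finds exact decompositions of fixed rank in polynomial time.

Our proofs use several known ideas. Daskalakis and Pan [10] showed that any two trees have a common sparse factorization, and Lemma 2 is a variant of their result with a prescribed prefix. We use the column selection theorem of [11] and a barrier argument in the style of [12]. Enumerating a few vectors whose span contains a good solution goes back to [13], and solving the remaining small problem algebraically appears in [9, 14]. Conditioning on a few variables to control global correlations is familiar from [15].

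## 2 Preliminaries

All distributions are zero-mean Gaussians. The set $V$ of observed nodes has size $n\ge2$, and $1\le k\le n$. The empirical distribution is $\hat p=\mathcal N(0,\hat\Sigma)$ with $\hat\Sigma\succ0$, and $J=\hat\Sigma^{-1}$. We write $A_T$ for a principal submatrix, $|y|_A=(y^\top Ay)^{1/2}$, and $\|\cdot\|$ for the operator norm. The letter $C$ and the constants in $O(\cdot)$ denote absolute constants.

A *tree matrix* is a positive definite matrix whose graph has no cycles. Let $\mathcal R_k$ be the set of positive semidefinite matrices of rank at most $k$. The observed marginals of GGMs with a latent FVS of size $k$ form the family $\mathcal L_k$. Their information matrices are $K-L\succ0$, with $K$ a tree matrix and $L\in\mathcal R_k$. Equivalently, by the matrix inversion lemma, their covariances are $K^{-1}+W$ with $W\in\mathcal R_k$. The ML problem is
$$\mathrm{OPT}=\inf_{q\in\mathcal L_k}D_{\rm KL}(\hat p\,\|\,q).$$

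Let $\lambda_1(K,B)\ge\lambda_2(K,B)\ge\cdots$ be the eigenvalues of $KB^{-1}$, and let $\varphi(\lambda)=\lambda-1-\log\lambda$. Define
$$\Delta(K,B)=\sum_i\varphi(\lambda_i(K,B)),\qquad \Psi(K,J)=\min_{L\in\mathcal R_k}\Delta(K,J+L).$$
Thus $\Delta(K,B)=2D_{\rm KL}(\mathcal N(0,B^{-1})\,\|\,\mathcal N(0,K^{-1}))$. The Chow-Liu algorithm returns a tree matrix $\mathrm{CL}(B)$ that minimizes $\Delta(\cdot,B)$.

A *state* is a triple $(T,K,L)$, where $T\subseteq V$, and $K$ is a tree matrix and $L\in\mathcal R_k$, both indexed by $T$. Its *cost* is $\Delta(K,J_T+L)$. Its *model* agrees with $\hat p$ in the marginal of $x_{V\setminus T}$ and in the conditional mean of $x_T$, and has conditional covariance
$$K^{-1}+\big(J_T^{-1}-(J_T+L)^{-1}\big).$$
The term in parentheses is in $\mathcal R_k$, so this model has an FVS consisting of $V\setminus T$ and $k$ latent nodes.

The covariance of this model is $0\oplus K^{-1}$ plus a matrix in $\mathcal R_{k+|V\setminus T|}$. Replacing the zero block by a small multiple of $I$ shows that the model lies in the closure of $\mathcal L_{k+|V\setminus T|}$. For the same reason, $\mathrm{OPT}$ is at most the optimum over observed FVSs of size $k$.

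The following facts are standard. Appendix A proves them.

**Lemma 1.** *Let $K,B,J\succ0$.*

*(a) $\Delta(K,B)$ does not increase when both quadratic forms are restricted to a subspace. Hence $\Psi(K_T,J_T)\le\Psi(K,J)$.*

*(b) $(\sqrt\lambda-1)^2\le\varphi(\lambda)$ and $\lambda\le2+2\varphi(\lambda)$. For $\lambda\le1$, also $(1-\lambda)^2\le2\varphi(\lambda)$.*

*(c) If $K=E^\top E$ and $B=\Gamma^\top\Gamma$, with $E,\Gamma$ lower triangular with positive diagonals, then $\|E\Gamma^{-1}-I\|_F^2\le\Delta(K,B)$.*

*(d) Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the compression of $K$ to a subspace $\mathcal U$. The minimum of $\Delta(K,I+L)$ over $L\in\mathcal R_k$ with range in $\mathcal U$ is*
$$\Delta(K,I)-\sum_{i\le k}\varphi(\max\{\mu_i,1\}).$$
*In particular, one eigendecomposition gives a minimizer $\mathrm{LR}(K,J)$ in the definition of $\Psi(K,J)$. Among the $k$ largest $\lambda_i(K,J)$, it replaces those above $1$ by $1$, and it leaves all others unchanged.*

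*(e) If $L\in\mathcal R_k$ and $K-L\succ0$, then $\Delta(K,J+L)\le\Delta(K-L,J)$. The model $q$ of a state has $2D_{\rm KL}(\hat p\|q)$ at most the cost of the state. Consequently $2\,\mathrm{OPT}=\inf_K\Psi(K,\hat\Sigma^{-1})$, the infimum being over tree matrices.*

## 3 Comparing Two GGMs with Latent FVSs

We say that $K$ and $K'$ are *$t$-close on $T$* (relative to $J$) if
$$\big|\,|y|_K-|y|_{K'}\big|\le t\,|y|_J\qquad\text{for every $y$ supported on $T$.}$$
Restricting an information matrix to $T$ amounts to conditioning on the nodes outside $T$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $J\succ0$, and let $K,K'$ be tree matrices, possibly on different trees, with $\Psi(K,J)\le D$ and $\Psi(K',J)\le D$. For every integer $m\ge k^2$ there is a set $S$ of at most $C_0km$ nodes such that $K$ and $K'$ are $\sqrt{D/m}$-close on $V\setminus S$.*

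Conditioning is necessary even for $D=0$, because a latent node can cancel a star. The bound is proportional to $\sqrt D$ with no additive term, which is what yields geometric convergence below.

The proof, in Appendix B, orders the nodes so that both Cholesky factors have sparse rows. It shows that the difference of the factors is close to a low-rank matrix. A few rows then capture this difference, and each row involves only a few nodes.

## 4 Learning GGMs with a Latent FVS of Size $k$

Throughout this section, $0<\varepsilon\le1$.

### 4.1 When Observed Nodes May Join the FVS

Suppose that the current tree matrix is close to an optimal one on a set $T'$. Then the best low-rank correction for the current matrix is almost the best for the optimal one. A Chow-Liu step with this correction does at least as well as the optimal matrix does with it. Algorithm 1 tries every small conditioning set.

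> **Algorithm 1: Latent Chow-Liu with conditioning**
>
> **Input:** $J$, $k$, $\varepsilon$, and any $q_0\in\mathcal L_k$, with information matrix $K-L$.
>
> Set $m=\lceil(48k/\varepsilon)^2\rceil$ and start from the state $(V,K,L)$. In round $j=1,2,\dots$, with current state $(T,K,L)$:
>
> 1. For each $T'\subseteq T$ with $|T\setminus T'|\le C_0km$, compute $\tilde L=\mathrm{LR}(K_{T'},J_{T'})$ and $\tilde K=\mathrm{CL}(J_{T'}+\tilde L)$.
> 2. Move to the state $(T',\tilde K,\tilde L)$ of least cost, and let $q_j$ be its model.

**Proposition 2.** *For every $\hat\Sigma\succ0$ and every $q_0\in\mathcal L_k$, Algorithm 1 satisfies*
$$D_{\rm KL}(\hat p\|q_j)\le(1+\varepsilon)\,\mathrm{OPT}+(\varepsilon/2)^j\,D_{\rm KL}(\hat p\|q_0).$$
*The model $q_j$ has an FVS of $k$ latent and $O(jk^3/\varepsilon^2)$ observed nodes. Each round uses $n^{O(k^3/\varepsilon^2)}$ eigendecompositions and Chow-Liu calls, in exact arithmetic.*

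The proof is in Appendix C.

### 4.2 When Only $k$ Latent Nodes Are Allowed

To stay in $\mathcal L_k$, we use the conditioning set differently. Together with the leading eigenvectors of the current tree matrix, it spans a space of bounded dimension that nearly contains the optimal latent directions. Inside this space we optimize over the low-rank matrix and over all trees simultaneously.

> **Algorithm 2: Latent Chow-Liu with subspace search**
>
> **Input:** $J$, $k$, $\varepsilon$.
>
> Set $\eta=\varepsilon/(100\lceil\sqrt k\,\rceil)$ and $m=\lceil(30k/\eta)^2\rceil$. Start from $(V,\mathrm{CL}(J),0)$, with cost $D_0$. Repeat at least $\log_2((1+D_0)/\eta)$ times, with current tree matrix $K$:
>
> 1. Find $U_0$ with at most $3k+m$ columns such that $|y|_K^2\le(\lambda_{k+m+1}(K,J)+1/m)\,|y|_J^2$ whenever $U_0^\top y=0$. If $n\le3k+m$, take $U_0=I$.
> 2. For each $S\subseteq V$ with $|S|\le C_0km$, form $U$ by appending the coordinate vectors of $S$ to $U_0$. Minimize $\Delta(\mathrm{CL}(J+L),J+L)$ to within $\eta$ over $L=UYY^\top U^\top$, where $Y$ has $k$ columns.
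> 3. Move to the best state $(V,\mathrm{CL}(J+L),L)$ found.
>
> **Output:** the model $q$ of the last state.

**Proposition 3.** *For every $\hat\Sigma\succ0$, Algorithm 2 returns $q\in\mathcal L_k$ with*
$$D_{\rm KL}(\hat p\|q)\le(1+\varepsilon)\,\mathrm{OPT}+\min\Big\{\frac k2,\sqrt{2k\,\mathrm{OPT}}\Big\}+\varepsilon .$$
*For rational input of bit length $b$, it can be implemented deterministically with $n^{O(k^5/\varepsilon^2)}b^{O(1)}$ bit operations.*

The proof is in Appendix D. The bound is at most $(1+3\varepsilon)\mathrm{OPT}$ when $\mathrm{OPT}\ge k/\varepsilon$, and it equals $\varepsilon$ when $\mathrm{OPT}=0$.

The two algorithms can be combined. Algorithm 2 with $\varepsilon=1$ gives a model $q_0$ of divergence at most $2\,\mathrm{OPT}+2k$. For $0<\delta\le1$, running $\lceil\log_2(2k/\delta)\rceil$ rounds of Algorithm 1 from $q_0$ gives divergence at most
$$(1+2\varepsilon)\,\mathrm{OPT}+\delta$$
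with an FVS of size $O(k^3\varepsilon^{-2}\log(2k/\delta))$. This size depends on neither $n$ nor $\hat\Sigma$.

### 4.3 When the Samples Come from a Latent FVS Model

Now let $\hat\Sigma=\frac1s\sum_{i=1}^sx^i(x^i)^\top$ for independent samples $x^i$ from some $p\in\mathcal L_k$. The empirical objective includes sampling noise from all $n^2$ entries of $\hat\Sigma$. By applying Proposition 1 to the true information matrix instead, we need only nearly linearly many samples.

**Proposition 4.** *For every $p\in\mathcal L_k$, each of the following holds with probability at least $1-4e^{-n}$.*

*(a) Let $j\ge1$ and $s\ge Cjk^3n\log n$. For every $q_0\in\mathcal L_k$, Algorithm 1 with $\varepsilon=1/6$ satisfies*
$$D_{\rm KL}(p\|q_j)\le2^{-j}D_{\rm KL}(p\|q_0)+C\,\frac{jk^3n\log n}{s}.$$

*(b) If $s\ge Cn\,(k^2/\varepsilon^2+k\log n/\varepsilon)$, then Algorithm 2 returns $q\in\mathcal L_k$ with $D_{\rm KL}(p\|q)\le\varepsilon$.*

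The proof is in Appendix E. In part (a), $q_0$ may depend on the samples, so part (b) with $\varepsilon=1$ can supply it. The exponent of $n$ in the total running time then depends only on $k$.

## 5 Future Directions

Proposition 3 is not a purely multiplicative guarantee when $\mathrm{OPT}<k/\varepsilon$. We remove its middle term only by enlarging the FVS, and we do not know whether this is necessary. We have also not optimized the exponents. It would be useful to identify inputs on which the conditioning nodes can be chosen greedily.

# Appendix

## A Proof of Lemma 1

(a) This follows from Cauchy interlacing, since $\varphi\ge0$ decreases on $(0,1]$ and increases on $[1,\infty)$.

(b) The first inequality is $\log\sqrt\lambda\le\sqrt\lambda-1$, and the second follows from it. The third holds because $\varphi''\ge1$ on $(0,1]$.

(c) The matrix $F=E\Gamma^{-1}$ is triangular, so $\Delta(K,B)=\sum_{i\ne j}F_{ij}^2+\sum_i\varphi(F_{ii}^2)$. Apply (b).

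(d) On the range of $L$, choose an orthonormal eigenbasis of the compression of $K$, with eigenvalues $a_i\le\mu_i$. Let $M$ represent $(I+L)^{-1}$ in this basis. Since $0<M_{ii}\le1$, Hadamard's inequality gives
$$\Delta(K,I+L)-\Delta(K,I)\ge\sum_i\big[a_i(M_{ii}-1)-\log M_{ii}\big]\ge-\sum_i\varphi(\max\{a_i,1\}).$$
The claimed value is attained at $L=\sum_{i\le k}(\mu_i-1)_+u_iu_i^\top$, where the $u_i$ are orthonormal eigenvectors of the compression to $\mathcal U$. A general $J$ reduces to $I$ by congruence.

(e) Write $L=\Lambda\Lambda^\top$. The information matrices
$$\begin{bmatrix}I&\Lambda^\top\\ \Lambda&K\end{bmatrix},\qquad\begin{bmatrix}I&\Lambda^\top\\ \Lambda&J+L\end{bmatrix}$$
give the same conditional law of the first block given the second. By the chain rule, their $\Delta$ equals $\Delta(K-L,J)$. Restricting to the second block and using (a) proves the first claim.

For the second claim, condition on $x_{V\setminus T}$. Under $\hat p$ and under $q$, the vector $x_T$ is the sum of one common Gaussian vector and an independent noise. The noise has covariance $(J_T+L)^{-1}$ under $\hat p$ and $K^{-1}$ under $q$. The data processing inequality gives the bound. The formula for $\mathrm{OPT}$ follows from the two claims with $T=V$. ∎

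## B Proof of Proposition 1

### B.1 Preliminaries

Given an ordering of the nodes, write $K=E^\top E$ and $K'=E'^\top E'$, with $E,E'$ lower triangular with positive diagonals. Row $i$ of $E$ is the normalized residual of $x_i$ given its predecessors under $\mathcal N(0,K^{-1})$. If $T$ is a final segment of the ordering, then $K_T=E_T^\top E_T$.

We call the ordering *sparse* if, for each $i$, the $i$th rows of $E$ and $E'$ together involve at most 13 nodes.

### B.2 Lemmas

**Lemma 2.** *For any two tree matrices and any $S\subseteq V$, there is a sparse ordering in which $S$ lies among the first $3|S|$ nodes.*

*Proof.* We list the nodes one at a time. In each of the two forests, consider the components left after removing the listed nodes. Let $b(H)$ be the number of edges of that forest joining a component $H$ to listed nodes. For $h\in\{4,5\}$, put $\Phi_h=\sum_H(b(H)-h)_+$, summed over both forests.

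Listing a node splits its component $H$ into pieces with values $b_i+1$, where $\sum_ib_i\le b(H)$. Since $\sum_i(b_i+1-h)_+\le(b(H)+1-h)_+$, each forest's contribution to $\Phi_h$ rises by at most 1. We use two kinds of steps and maintain $\Phi_5\le2$.

If $\Phi_5=0$, take a *free step*: list any node, from $S$ if possible. Both potentials rise by at most 2.

If $\Phi_5>0$, take a *repair step*. Some component has $b(H)\in\{6,7\}$. Weight its nodes by their numbers of listed neighbors, and list a weighted centroid. Every piece then has value at most $3+1=4$. In this forest the contribution to $\Phi_5$ falls by at least 1, and that to $\Phi_4$ by at least 2. Including the other forest, $\Phi_5$ does not rise and $\Phi_4$ falls by at least 1.

Hence $S$ is exhausted after at most $|S|$ free steps and $2|S|$ repair steps. By the Markov property, the residual of a node involves only the node and the listed neighbors of its component. Since $\Phi_5\le2$, the two rows involve at most $1+5+5+2=13$ nodes. ∎

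**Lemma 3.** *Let $r,\ell\ge1$. For a set of chosen rows of a matrix, let $Q$ be the projector onto their orthogonal complement.*

*(a) If $G$ is within Frobenius distance $\sqrt R$ of a matrix of rank at most $r$, then some choice of at most $2r$ rows gives $\|GQ\|_F^2\le2R$.*

*(b) Choosing at most $\ell$ further rows gives $\|GQ\|^2\le4R/\ell$.*

*(c) Suppose that $B-J\in\mathcal R_r$ and $\|(E-E')B^{-1/2}\|_F^2\le R$ in a sparse ordering. One can delete at most $26r$ nodes so that $\|(E-E')Y\|_F^2\le2R$ whenever the columns of $Y$ are supported on the remaining nodes and $Y^\top JY\preceq I$. One can delete at most $13(2r+\ell)$ nodes so that $K$ and $K'$ are $\sqrt{4R/\ell}$-close on the rest.*

*Proof.* (a) By [11, Theorem 1.1], for $c\ge r$ some $c$ rows leave a squared Frobenius error at most $\frac{c+1}{c+1-r}$ times that of the best rank-$r$ approximation. Take $c=2r$.

(b) Let $H=GQ$ be the residual from (a). We may assume it has more than $\ell$ rows. Fix $R'>\|H\|_F^2$, and choose $\zeta>0$ with $\operatorname{tr}(HH^\top+\zeta I)\le R'$. Put $M_0=(HH^\top+\zeta I)^{-1}$ and $h=1/(2R')$. We delete one index at a time to obtain principal submatrices $M_j$ with
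$$M_j\succ jhI,\qquad\operatorname{tr}(M_j-jhI)^{-1}\le R'.$$

Given $M_j$, the trace bound implies $M_j-jhI\succeq2hI$. So $X=(M_j-(j+1)hI)^{-1}$ is positive definite and $\operatorname{tr}X\le2R'$. The resolvent identity gives $\operatorname{tr}X\le R'+h\operatorname{tr}X^2$. Deleting index $i$ replaces $X$ by a Schur complement, which lowers its trace by $(X^2)_{ii}/X_{ii}$. For some $i$ this is at least $\operatorname{tr}X^2/\operatorname{tr}X\ge h\operatorname{tr}X^2$. This completes the induction.

Thus $M_\ell^{-1}\preceq(2R'/\ell)I$. The matrix $M_\ell^{-1}$ is a Schur complement of $HH^\top+\zeta I$, so it dominates the Gram matrix of the remaining rows projected off the deleted rows. Choose the deleted rows, and let $R'\downarrow\|H\|_F^2$. The bound survives the limit because there are finitely many choices.

(c) Put $G=(E-E')J^{-1/2}$. Since $J^{-1}-B^{-1}\in\mathcal R_r$, the matrix $GG^\top$ is a positive semidefinite matrix of trace at most $R$ plus one of rank at most $r$. By Weyl's inequalities, $G$ satisfies the hypothesis of (a). For each chosen index, delete the nodes in that row of $E$ and $E'$. If $y$ vanishes on the deleted nodes, then $J^{1/2}y$ is orthogonal to the chosen rows of $G$, so $(E-E')y=GQJ^{1/2}y$. Both claims follow, using $\big||Ey|-|E'y|\big|\le|(E-E')y|$. ∎

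**Lemma 4.** *Let $B=J+L$ and $B'=J+L'$, where $L,L'\in\mathcal R_k$, $\Delta(K,B)\le D$ and $\Delta(K',B')\le D$. Put $\bar B=J+L+L'$. Some sparse ordering satisfies*
$$\|(E-E')\bar B^{-1/2}\|_F^2\le2600(D+k).$$

*Proof.* Let $R$ be the minimum of the left side over sparse orderings. From a minimizing ordering we construct another one, whose value is at most $R/2+O(D+k)$.

By Lemma 1(b), if $Y$ has $r$ columns and $Y^\top BY\preceq I$, then
$$\operatorname{tr}(Y^\top KY)\le\sum_{i\le r}\lambda_i(K,B)\le2r+2D.\tag{1}$$
The same holds for $(K',B')$.

*Step 1: both trees fit $\bar B$ after a few deletions.* Apply the first claim of Lemma 3(c) to the minimizing ordering and $\bar B$. It deletes a set $S$ of at most $52k$ nodes. Let $T=V\setminus S$.

Let the columns of $Y$ be $B_T$-orthonormal eigenvectors of $B_T^{-1}L'_T$ for its nonzero eigenvalues, extended by zero. There are at most $k$ of them. Put $P=Y^\top B'Y$ and $P'=Y^\top K'Y$. Then
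$$\log\det(\bar B_TB_T^{-1})=\log\det(I+Y^\top L'Y)\le\log\det(I+P).$$
Since $Y^\top JY\preceq Y^\top BY=I$, we also have
$$\operatorname{tr}P'\le2\|EY\|_F^2+2\|(E-E')Y\|_F^2\le4(k+D+R).$$

Diagonalize $P$ and $P'$ simultaneously by congruence, and let $\bar P$ be their entrywise maximum in that basis. Then $\bar P\succeq P$ and $\bar P\succeq P'$, so
$$\det(I+P)\le\det\bar P\,\det(I+\bar P^{-1})\le\frac{\det\bar P}{\det P'}\det(I+P').$$
By Lemma 1(a), $\Delta(P',P)\le D$. Since $\log(1/\lambda)\le\varphi(\lambda)+1$, the logarithm of the ratio above is at most $D+k$. Concavity of the logarithm now gives
$$\log\det(\bar B_TB_T^{-1})\le\Omega:=D+k+k\log\big(5+4(D+R)/k\big).$$
Replacing $B_T$ by $\bar B_T\succeq B_T$ does not increase the trace term of $\Delta$. Hence $\Delta(K_T,\bar B_T)\le D+\Omega$. By symmetry, $\Delta(K'_T,\bar B_T)\le D+\Omega$.

*Step 2: reordering.* By Lemma 2, take a sparse ordering with a prefix $S_1\supseteq S$ of size at most $156k$. Let $E,E',\Gamma$ now be the factors of $K,K',\bar B$ in this ordering. By minimality, $R\le\|E\Gamma^{-1}-E'\Gamma^{-1}\|_F^2$.

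The columns indexed by $T_1=V\setminus S_1$ are supported on $T_1\subseteq T$. There the two matrices equal $E_{T_1}\Gamma_{T_1}^{-1}$ and $E'_{T_1}\Gamma_{T_1}^{-1}$. By Lemma 1(a) and (c), each is within squared distance $D+\Omega$ of $I$. These columns contribute at most $4(D+\Omega)$.

For the other columns, apply (1) and its analogue for $(K',B')$ to the columns of $\Gamma^{-1}$ indexed by $S_1$, which are $\bar B$-orthonormal. They contribute at most $8(156k+D)$. Therefore
$$R\le1252k+16D+4k\log\big(5+4(D+R)/k\big).$$
Since $\log x\le x/32+5/2$, the last term is at most $11k+(D+R)/2$. Thus $R\le2526k+33D$. ∎

The next lemma is used to remove the additive $k$ when $D$ is small. Put
$$X(T)=K_T^{-1/2}K'_TK_T^{-1/2}-I,$$
and let $e_r(T)$ be the Frobenius distance from $X(T)$ to the matrices of rank at most $r$.

**Lemma 5.** *Suppose that $\|X(T)\|\le1/10$ and $e_r(T)\le e$, where $r\ge1$ and $e>0$. Deleting $O(r)$ nodes from $T$ leaves a set $T'$ with $e_{r-1}(T')=O(re)$.*

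*Proof.* Take a sparse ordering for $K_T,K'_T$ and put $F=E'E^{-1}$. The matrix $X=F^\top F-I$ is orthogonally similar to $X(T)$. Let $A$ be a best symmetric approximation of $X$ of rank at most $r$. Then $\|A\|\le1/10$ and $\|X-A\|_F\le e$. If $\|A\|\le e$, then $\|X\|_F\le(1+\sqrt r)e$ and we are done.

Otherwise, let $j$ be the last index for which the principal block of $A$ on the indices $\ge j$ has norm above $e$. Multiply row and column $j$ of this block by $\gamma\in[0,1]$, chosen by continuity so that the norm becomes exactly $e$. Take a unit eigenvector of the scaled block with eigenvalue $\pm e$, and multiply its $j$th entry by $\gamma$. This gives a vector $z$, supported on the indices $\ge j$, with
$$|z|\le1,\qquad|z^\top Az|=e,\qquad|z_j|\,|A_{>j,\,j}|\le e.\tag{2}$$

Factor $I+A=F_0^\top F_0$, with $F_0$ lower triangular with positive diagonal. Lemma 1(c) gives $\|F-F_0\|_F=O(e)$. Split the rows of $F_0$ below row $j$ as $(F_{21},F_{22})$, with $F_{22}$ square. Then
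$$F_{22}^\top F_{22}=I+A_{>j,>j},\qquad F_{22}^\top F_{21}=A_{>j,\le j}.\tag{3}$$
The block $A_{>j,>j}$ has rank at most $r$ and norm at most $e$, so $\|F_{22}-I\|_F=O(\sqrt r\,e)$ by Lemma 1(c). Also $F_{21}$ has rank at most $r$. Hence the rows of $F-I$ below row $j$ form a matrix within $O(\sqrt r\,e)$ of rank $r$.

Choose at most $2r$ of these rows by Lemma 3(a). Delete all nodes that occur in these rows, or in row $j$, of $E$ and $E'$. Let $T'$ be the remaining set, and let $\mathcal X=\{Ey:y\text{ supported on }T'\}$. For $x\in\mathcal X$ we have $x_j=0$, and $(F-I)x$ vanishes at $j$ and at the chosen indices. Therefore
$$\big|((F_0-I)x)_{\ge j}\big|=O(\sqrt r\,e)\,|x|.$$
By (2) and (3), $\big|((F_0-I)z)_{>j}\big|=O(\sqrt r\,e)$. Both $z$ and $F_0z$ are supported on the indices $\ge j$. Hence, for $x\in\mathcal X$,
$$z^\top Ax=(F_0z)^\top(F_0-I)x+((F_0-I)z)^\top x=O(\sqrt r\,e)\,|x|.$$

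It follows that the rank-one matrix $A_1=Azz^\top A/(z^\top Az)$ has norm $O(re)$ after compression to $\mathcal X$. The matrix $A-A_1$ annihilates $\ker A$ and $z\notin\ker A$, so its rank is at most $r-1$. Finally, the compression of $X$ to $\mathcal X$ is orthogonally similar to $X(T')$. Thus $e_{r-1}(T')\le e+O(re)$. ∎

### B.3 Proof of Proposition 1

We may assume $D>0$. The case $D=0$ follows by a limit, since there are finitely many sets $S$. Take $B,B'$ as in Lemma 4. Lemmas 3(c) and 4 show that, for any $\ell\ge1$,
$$\text{deleting }O(k+\ell)\text{ nodes makes }K,K'\quad O\big(\sqrt{(D+k)/\ell}\,\big)\text{-close.}\tag{4}$$
If $D\ge1/100$, take $\ell$ to be a sufficiently large multiple of $km$. This proves the claim.

Now let $D<1/100$. By (4), deleting $O(k)$ nodes leaves a set $T_0$ on which $K,K'$ are $\frac1{100}$-close. Lemma 1(b) gives $|y|_J\le|y|_B\le2|y|_K$. Hence, for every $T\subseteq T_0$, we have $\|X(T)\|\le1/10$, and $K_T,K'_T,B_T,B'_T$ are within constant factors of one another. The identity
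$$K'-K=(K'-B')+(L'-L)+(B-K)$$
and Lemma 1(a) and (b) then give
$$e_{2k}(T)=O(\sqrt D)\qquad\text{for every }T\subseteq T_0.\tag{5}$$

Apply Lemma 5 for $r=2k,2k-1,\dots,1$. This deletes $O(k^2)$ nodes and leaves a set $T$ with $\|X(T)\|_F^2\le(Ck)^{4k}D$.

Next we reduce this factor. Suppose that $T\subseteq T_0$ and $\|X(T)\|_F^2\le R$. In a sparse ordering on $T$, Lemma 1(c) gives $\|(E'-E)E^{-1}\|_F^2=O(R)$, and so $\|(E-E')B_T^{-1/2}\|_F^2=O(R)$. By Lemma 3(c),
$$\text{deleting }O(k+\ell)\text{ more nodes makes }K,K'\quad O\big(\sqrt{R/\ell}\,\big)\text{-close.}\tag{6}$$
On the remaining set $T'$ we have $\|X(T')\|^2=O(R/\ell)$. By (5),
$$\|X(T')\|_F^2\le2k\|X(T')\|^2+e_{2k}(T')^2\le R/2+O(D),$$
provided $\ell$ is a sufficiently large multiple of $k$.

After $O(k\log2k)$ repetitions we have $R=O(D)$. A last use of (6), with $\ell$ a large multiple of $m$, gives $\sqrt{D/m}$-closeness. The total number of deleted nodes is $O(k^2\log2k+m)=O(km)$. ∎

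## C Proof of Proposition 2

We first show that close tree matrices can share a low-rank correction.

**Lemma 6.** *Let $K,K'$ be $t$-close on their whole index set. Put $B=J+\mathrm{LR}(K,J)$ and $B'=J+\mathrm{LR}(K',J)$. Suppose that all $\sqrt{\lambda_i(K,B)}$ and $\sqrt{\lambda_i(K',B')}$ are within $a$ of $1$. Then*
$$\Delta(K',B)\le\Psi(K',J)+8kt(2a+t).$$

*Proof.* Since $\Delta(K,B)\le\Delta(K,B')$,
$$\begin{aligned}\Delta(K',B)-\Delta(K',B')&\le\Delta(K',B)-\Delta(K',B')+\Delta(K,B')-\Delta(K,B)\\&=\operatorname{tr}\big[(K'-K)(B^{-1}-B'^{-1})\big].\end{aligned}$$
In a basis orthogonal for both $B$ and $B'$, this trace equals
$$\sum_v\big(|v|_{K'}^2-|v|_K^2\big)\big(|v|_B^{-2}-|v|_{B'}^{-2}\big).$$
At most $2k$ terms are nonzero, because $B-B'$ has rank at most $2k$.

Consider one term. By symmetry and scaling, assume $1=|v|_B\le|v|_{B'}=c$. Then $|v|_J\le1$ and $|v|_K\le1+a$, and
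$$(1-a)c\le|v|_{K'}\le1+a+t.$$
The first factor is at most $2t(1+a+t)$ in absolute value. The second is at most $2(1-1/c)\le2(2a+t)/(1+a+t)$. So each term is at most $4t(2a+t)$. ∎

*Proof of Proposition 2.* Let $D^*=2\,\mathrm{OPT}$, and let $D_j$ be the cost after $j$ rounds. We claim that
$$D_{j+1}\le D^*+(\varepsilon/2)D_j.\tag{7}$$
The choice $T'=T$ shows $D_{j+1}\le D_j$, so we may assume $D_j>D^*$.

Let $(T,K,L)$ be the current state, and take any tree matrix $K'$ on $V$ with $\Psi(K',J)\le D_j$. By Lemma 1(a), Proposition 1 applies to $K$, $K'_T$ and $J_T$. It gives a set $T'$, examined by the algorithm, on which the two matrices are $t$-close with $t=\sqrt{D_j/m}$. By Lemma 1(a) and (b), Lemma 6 applies on $T'$ with $a=\sqrt{D_j}$. The Chow-Liu step does at least as well as $K'_{T'}$, so
$$D_{j+1}\le\Psi(K',J)+24kD_j/\sqrt m\le\Psi(K',J)+(\varepsilon/2)D_j.$$
Taking the infimum over $K'$ proves (7).

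Iterating (7) and using $1/(1-\varepsilon/2)\le1+\varepsilon$ gives $D_j\le(1+\varepsilon)D^*+(\varepsilon/2)^jD_0$. By Lemma 1(e), $2D_{\rm KL}(\hat p\|q_j)\le D_j$ for $j\ge1$, and $D_0\le2D_{\rm KL}(\hat p\|q_0)$. The bounds on the FVS and on the number of calls follow from $C_0km=O(k^3/\varepsilon^2)$. ∎

## D Proof of Proposition 3

### D.1 Lemmas

For a tree matrix $K'$, put $\omega=(1-\lambda_n(K',J))_+\le1$ and
$$\beta(K')=\min\big\{k\omega,\ 2\sqrt{k\,\Psi(K',J)}\big\}.$$

**Lemma 7.** *Let $U$ have rank at least $k$, and let $\alpha\ge0$. Suppose that $|y|_{K'}^2\le(1+\alpha)|y|_J^2$ whenever $U^\top y=0$. Then some $L\in\mathcal R_k$, with range in that of $U$, satisfies*
$$\Delta(K',J+L)\le\Psi(K',J)+k\alpha+\beta(K').$$

*Proof.* By congruence assume $J=I$. Let $P$ project onto the range of $U$, and let $Q=I-P$. Let $\lambda_i$ be the eigenvalues of $K'$, and $\mu_i\le\lambda_i$ those of its compression to that range. The function $\varphi(\max\{\cdot,1\})$ is 1-Lipschitz. By Lemma 1(d), it suffices to show $\sum_{i\le k}(\lambda_i-\mu_i)\le k\alpha+\beta(K')$.

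Write $\sigma(\cdot)$ for the sum of the $k$ largest eigenvalues, which is subadditive. Take any $Z\succeq0$ such that $X=K'-I+Z\succeq0$. From $X=X^{1/2}PX^{1/2}+X^{1/2}QX^{1/2}$ we get
$$\sigma(X)\le\sigma(PXP)+\sigma(QXQ)\le\sum_{i\le k}(\mu_i-1)+k\alpha+\sigma(PZP)+\sigma(QZQ).$$

For $Z=\omega I$, the left side equals $\sum_{i\le k}(\lambda_i-1)+k\omega$. This gives the bound $k\alpha+k\omega$.

For $Z=(I-K')_+$, the left side is at least $\sum_{i\le k}(\lambda_i-1)$. The last two terms total at most $\sqrt{2k}\,\|Z\|_F$, and $\|Z\|_F^2\le2\Psi(K',J)$ by Lemma 1(b) and (d). This gives the other bound. ∎

The next lemma allows a reference matrix $J^\circ$ other than $J$, as needed in Appendix E.

**Lemma 8.** *Let $0\prec J^\circ\preceq(1+\nu)J$ with $0\le\nu\le1$. Let $K$ be the current tree matrix of Algorithm 2 and $K'$ any tree matrix, with $\Psi(K,J^\circ)\le D$ and $\Psi(K',J^\circ)\le D$. The next state has cost at most*
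$$\Psi(K',J)+\beta(K')+k\nu+\eta(2+D).$$

*Proof.* By Lemma 1(b) and (d),
$$\lambda_{k+m+1}(K,J)\le(1+\nu)\,\lambda_{k+m+1}(K,J^\circ)\le(1+\nu)\big(1+\sqrt{D/m}\big)^2.$$
Take $S$ from Proposition 1 applied with $J^\circ$, enlarged if necessary to $k$ nodes. Let $U$ be the corresponding matrix in Step 2, and put $\tau=\sqrt{(1+D)/m}$. Whenever $U^\top y=0$,
$$|y|_{K'}\le|y|_K+\sqrt{D/m}\,|y|_{J^\circ}\le\sqrt{1+\nu}\,(1+3\tau)\,|y|_J.$$
So Lemma 7 applies with $\alpha=\nu+12\tau+18\tau^2$. By the choice of $m$,
$$k\alpha\le k\nu+30k(1+D)/\sqrt m\le k\nu+\eta(1+D).$$
The Chow-Liu step does at least as well as $K'$, and the minimization loses at most $\eta$. ∎

### D.2 The Error Bound

Let $D^*=2\,\mathrm{OPT}$ and $\beta^*=\min\{k,2\sqrt{kD^*}\}$. Let $D_j\ge D^*$ be the cost after $j$ rounds. Apply Lemma 8 with $J^\circ=J$, $\nu=0$ and $D=D_j$, and let $\Psi(K',J)$ tend to $D^*$. This gives
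$$D_{j+1}\le D^*+\beta^*+2\eta+\eta D_j.\tag{8}$$
After the prescribed number of rounds, the cost is at most $(D^*+\beta^*+2\eta)/(1-\eta)+\eta$. Since $\beta^*\le\sqrt k(1+D^*)$, this is at most
$$D^*+\beta^*+\eta\sqrt k\,(4D^*+7)\le D^*+\beta^*+\varepsilon(1+D^*).$$
Dividing by 2 and using Lemma 1(e) proves the error bound.

### D.3 The Complexity

The initial cost satisfies $D_0\le\sum_i\log\hat\Sigma_{ii}-\log\det\hat\Sigma$, which is polynomial in $b$. By (8), all costs are $O(D_0+k)$.

*Step 1.* We construct $U_0$ with bit length polynomial in $b$ and $m$, so that lengths do not compound across rounds. Let $D$ be the current cost. Remove the $2k$ nodes with the largest $K_{vv}$, and let $T$ be the rest.

Every $v\in T$ has $K_{vv}\le(2+2D)\|J\|$. Otherwise $2k+1$ nodes exceed this bound, and $k+1$ of them are pairwise nonadjacent in the forest. This forces $\lambda_{k+1}(K,J)>2+2D$, contradicting Lemma 1(b) and (d).

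We can therefore round $K_T$ to a symmetric matrix $\tilde K$ of polynomial bit length with $\pm(\tilde K-K_T)\preceq J_T/(3m)$. By bisection, find a rational $\theta$ with $0\le\theta-\lambda_{k+m+1}(\tilde K,J_T)\le1/(3m)$. Rational diagonalization by congruence gives
$$\theta J_T-\tilde K=\sum_id_iu_iu_i^\top,$$
with at most $k+m$ negative $d_i$, by Sylvester's law of inertia. Let $U_0$ consist of the corresponding $u_i$ and the coordinate vectors of the removed nodes. The required inequality follows from $\lambda_{k+m+1}(K_T,J_T)\le\lambda_{k+m+1}(K,J)$.

*Step 2.* We use the following result ([16]; see also [17] for rational output). Given $M$ integer polynomials of degree at most $d$ in $N$ variables, with coefficients of $\tau$ bits, one can compute a rational point for each realizable strict sign pattern in $(Md)^{O(N)}\tau^{O(1)}$ bit operations.

Here the variables are the $N=O(k^5/\varepsilon^2)$ entries of $Y$. Put $B=J+UYY^\top U^\top$, and let $\rho_{ij}$ be the correlations of $B^{-1}$. The exponential of the objective is the minimum, over spanning trees $\mathcal T$, of
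$$f_{\mathcal T}(Y)=\det B\,\prod_i(B^{-1})_{ii}\prod_{(i,j)\in\mathcal T}(1-\rho_{ij}^2)\ \ge\ 1.$$
Each $f_{\mathcal T}$ and each $\rho_{ij}^2$ is a rational function of degree $n^{O(1)}$ with a positive denominator.

The best tree depends only on the order of the $\rho_{ij}^2$. Apply the cited result to the numerators of their differences, omitting those that vanish identically. This gives a list of $n^{O(N)}$ trees that contains a best tree for a dense set of $Y$, and hence, by continuity, for all $Y$.

For each listed tree, bisect on a threshold $\theta$, using the cited result to find a rational $Y$ with $f_{\mathcal T}(Y)<\theta$ when one exists. This minimizes $f_{\mathcal T}$ to within $\eta$, and so minimizes $\log f_{\mathcal T}$ to within $\eta$. There are $n^{O(k^4/\varepsilon^2)}$ sets $S$, and the stated running time follows. ∎

## E Proof of Proposition 4

Let $J^\circ=K^\circ-L^\circ$ be the information matrix of $p$. Then $\Psi(K^\circ,J^\circ)=0$, and Lemma 1(e) gives $\Psi(K^\circ,J)\le\Delta(J^\circ,J)$.

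**Lemma 9.** *Let $\ell\ge1$ and $s\ge Cn\ell\log n$. There are $\nu=O(\sqrt{n/s})$ and $\rho=O(\sqrt{n\ell\log n/s})$, both at most $1/4$, such that the following holds with probability at least $1-4e^{-n}$. We have $(1-\nu)J\preceq J^\circ\preceq(1+\nu)J$, and*
$$\Delta(\Theta,J^\circ)\le2\big(\Delta(\Theta,J)-\Delta(J^\circ,J)\big)+8\rho^2\tag{9}$$
*for the information matrix $\Theta$ of every model in the closure of $\mathcal L_\ell$.*

*Proof.* Put $H=(J^\circ)^{-1/2}$ and $W=H^{-1}\hat\Sigma H^{-1}-I$. We use two standard Gaussian bounds [19]. First, $\|W\|\le\nu$ with probability at least $1-2e^{-n}$, which gives the first claim. Second, for fixed symmetric $A$ with $\|A\|_F=1$ and $0<u\le s$, we have $|\operatorname{tr}(WA)|\le C\sqrt{u/s}$ with probability at least $1-2e^{-u}$.

Consider the matrices of Frobenius norm 1 of the form $H(K-\Lambda\Lambda^\top-cJ^\circ)H$. Here $K$ is symmetric and supported on the diagonal and a spanning tree, $\Lambda$ is $n\times\ell$, and $c$ is real. For a fixed tree, the entries are polynomials of degree at most 2 in $O(n\ell)$ variables.

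Compare each entry with every multiple of $n^{-2}$ in $[-1,1]$. Any $M$ polynomials of degree at most 2 in $N$ variables realize at most $(CM)^N$ sign vectors [18]. Matrices with the same sign vector are within Frobenius distance $1/n$ of each other. Including all trees, we obtain a $1/n$-net of size $\exp(O(n\ell\log n))$.

Take a union bound over the net, and note that $\|W\|_F/n\le\nu$. With failure probability at most $2e^{-n}$ more, we get $|\operatorname{tr}(WA)|\le\rho\|A\|_F$ for all $A=H(\Theta-J^\circ)H$ arising from $\mathcal L_\ell$. Continuity extends this to the closure.

Let $r=\Delta(\Theta,J^\circ)$. Lemma 1(b) gives $|\lambda-1|\le2\sqrt{\varphi(\lambda)}+\varphi(\lambda)$, so $\|A\|_F\le2\sqrt r+r$. Therefore
$$\Delta(\Theta,J)-\Delta(J^\circ,J)=r+\operatorname{tr}(WA)\ge r-\rho(2\sqrt r+r)\ge r/2-4\rho^2.\qquad∎$$

We work on this event. For either algorithm, let $q_i$ be the model after $i$ rounds, let $D_i$ be the cost, and put $r_i=2D_{\rm KL}(p\|q_i)$. If the state is $(T,K,L)$, the $T$-block of the information matrix of $q_i$ is $K$ minus a matrix in $\mathcal R_k$. Lemma 1(a) and (e) thus give
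$$\Psi(K,J_T^\circ)\le r_i.\tag{10}$$

*Proof of part (a).* Take $\ell=O(jk^3)$ large enough to cover all models up to round $j$. By (10), Proposition 1 applies to $K$, $K^\circ_T$ and $J^\circ_T$. It gives a set $T'$, examined by the algorithm, on which $K$ and $K^\circ$ are $t$-close relative to $J$, with $t=\sqrt{2r_i/m}$.

On $T'$, both matrices have $\Psi(\cdot,J^\circ_{T'})\le r_i$. Relative to $J^\circ_{T'}$, the square roots of their eigenvalues are therefore at least $1-\sqrt{r_i}$, and all but the $k$ largest are at most $1+\sqrt{r_i}$. Passing to $J_{T'}$ multiplies each eigenvalue by a factor in $[1-\nu,1+\nu]$. By Lemma 1(d), Lemma 6 applies with $a=2\sqrt{r_i}+\nu$. Since $\sqrt m\ge288k$,
$$D_{i+1}-\Delta(J^\circ,J)\le\frac{12k}{\sqrt m}\big(5r_i+2\nu\sqrt{r_i}\big)\le\frac{r_i}4+\frac{\nu^2}{24}.$$
By Lemma 1(e) and (9), $r_{i+1}\le r_i/2+\nu^2+8\rho^2$. Iterating proves (a).

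*Proof of part (b).* Take $\ell=k$. Since $K^\circ\succeq J^\circ\succeq(1-\nu)J$, we have $\beta(K^\circ)\le k\nu$. Put
$$g_i=D_i-\Delta(J^\circ,J)+4\rho^2.$$
By Lemma 1(e) and (9), $r_i\le2g_i$. By (10), Lemma 8 applies with $K'=K^\circ$ and $D=r_i$. It gives
$$g_{i+1}\le2k\nu+2\eta+4\rho^2+2\eta\,g_i.$$
Since $g_0\le D_0+1$, after the prescribed number of rounds
$$D_{\rm KL}(p\|q)\le4k\nu+8\rho^2+5\eta.$$
This is at most $\varepsilon$ under the stated bound on $s$. ∎
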